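# RANDOM RELAXATION GIVES THE EXTRAPOLATED LANDWEBER SCHEME A NEARLY OPTIMAL RATE FOR AFFINE SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split feasibility problem with multiple output sets when all sets are closed affine subspaces of Hilbert spaces. The scheme is the simultaneous extrapolated Landweber iteration with independent relaxation parameters, uniform on $(0,2)$. It uses no operator norm and no previous iterate. We prove that, with probability at least $1-\delta$, its $n$th iterate either has relative error at most $\varepsilon$ or is as accurate, within a factor $\sqrt2$, as spectral cut-off at the relative level $n^{-2}$ times a power of $\log(2n/(\delta\varepsilon w_n))$. Here $w_n>0$ is the share of the initial error near the top of its spectrum; it is bounded below in the compact case. No range has to be closed. In the worst case, constant relaxation reaches only the level $n^{-1}$, and no Krylov method goes below $n^{-2}$. As an application, the randomly relaxed steepest descent method of Raydan and Svaiter has last-iterate error $O(n^{-2})$ on convex quadratics, up to a logarithmic factor of the same form.

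Keywords: Split feasibility, Landweber-type operator, random relaxation, steepest descent, rate of convergence.

2010 AMS Mathematics Subject Classification: 47J25, 65J10, 65F10, 90C20.

## 1 Introduction

Let $\mathcal N$ and $\mathcal M$ be finite index sets. We seek a point $x$ of a real Hilbert space $\mathcal H_0$ with

$$x\in\mathrm{Fix}(U_i)\ \ \forall i\in\mathcal N,\qquad A_jx\in\mathrm{Fix}(V_j)\ \ \forall j\in\mathcal M,\tag{1}$$

where

- $A_j$ is a bounded linear operator from $\mathcal H_0$ into a real Hilbert space $\mathcal H_j$;
- $U_i$ and $V_j$ are metric projections onto closed affine subspaces of $\mathcal H_0$ and $\mathcal H_j$;
- the solution set $\Gamma$ is non-empty.

Put

$$R(x)=\sum_i\|(I-U_i)x\|^2+\sum_j\|(I-V_j)A_jx\|^2,\qquad G(x)=\sum_i(I-U_i)x+\sum_jA_j^*(I-V_j)A_jx.$$

There is a bounded self-adjoint $H\ge0$ such that, for any $x^*\in\Gamma$,

$$G(x)=H(x-x^*),\qquad R(x)=\langle H(x-x^*),x-x^*\rangle,\qquad\Gamma=x^*+\ker H.$$

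When all constraints are treated as one block in the product space, the extrapolated Landweber-type operator [4, 9] is

$$\mathcal Lx=x-\frac{R(x)}{\|G(x)\|^2}G(x)\quad(x\notin\Gamma),\qquad\mathcal Lx=x\quad(x\in\Gamma).$$

Extrapolation has two purposes: it removes the norms $\|A_j\|$, and its longer steps should give faster convergence. The first is well understood. For general demiclosed strongly quasi-nonexpansive operators, Nguyen Thi Quynh Anh [3] gave norm-free block-iterative schemes that converge strongly without bounded regularity or closed ranges. That paper gives no rate. Cegielski, Reich and Zalas [5] obtained linear rates under closed range and regularity assumptions, but their order is that of the non-extrapolated iteration.

In $n$ steps the Landweber iteration removes the part of the error lying above about $\|H\|/n$ in the spectrum of $H$. Semi-iterative methods reach $\|H\|/n^2$ by using previous iterates [7], and this order is optimal [10]. Step lengths alone also accelerate if they are fitted to the spectrum. This is the case for Chebyshev steps [14], for random arcsine steps [2, 8], and for the algorithms of [12], which estimate both ends of the spectrum during the run.

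Raydan and Svaiter [13] observed that a much simpler device is effective: multiply the steepest descent step by a random number from $(0,2)$. The resulting speed-up and the chaotic behaviour of related methods are discussed in [6, 11]. We know of no published proof that this device improves the order of convergence.

In this paper we prove that it gives the optimal order up to logarithms. The bound is non-asymptotic and needs neither finite dimension nor a spectral gap. It depends logarithmically on the weight $w_n$ of the initial error near the top of the spectrum, as bounds for the power method do.

The passage to a dynamical system of measures is due to Akaike [1], and logarithmic potentials of step distributions appear in [2, 8, 12]. Our proof has two main ingredients. A drift inequality (Lemma 3.2) shows that the residual quickly concentrates at the two ends of the spectrum. An occupation time estimate (Lemma 3.5) shows that the part near zero seldom obstructs long steps. A random step can then nearly annihilate the top part, and the next extrapolated step has length close to $n^2/\|H\|$.

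Section 2 collects elementary facts. Section 3 contains the scheme and the main theorem. Section 4 applies it to source conditions, closed ranges and steepest descent.

## 2 Preliminaries and useful lemmas

The letters $c,C$ denote positive absolute constants that may change, and $\theta$ is uniform on $(0,2)$. A finite measure $\nu$ has mass $|\nu|$ and mean $|\nu|^{-1}\int s\,d\nu(s)$. Define

$$K(u)=\mathbb E\log|1-\theta u|=\Big(1-\frac1{2u}\Big)\log|1-2u|-1,\qquad\varphi(u)=K(u)-\log u+1,$$

$$g(z)=\int_0^1\log|1-z^2/v^2|\,dv=(1+z)\log(1+z)+(1-z)\log|1-z|.$$

Thus $K(0)=0$ and $K(1/2)=K(1)=-1$. Let $u_0=0.6392\ldots$ solve $\log(2u-1)=-2u$.

**Lemma 2.1**

(a) *$K$ decreases on $[0,u_0]$ and increases on $[u_0,\infty)$, and $K(u)\le-2u$ on $[1/2,u_0]$. Also $|K(u)|\le C\min\{u,u^{1/4}\}$ and $|K(u)-K(u')|\le C(\sqrt a+a)$, where $a=|\log(u/u')|$.*

(b) *$\varphi$ decreases on $(0,1]$ and increases on $[1,\infty)$. Moreover $\varphi(1)=0$, $\varphi(u_0)<0.17$, and $\varphi(1/m)=g(|1-m|)/2\ge(1-m)^2/2$ for $0<m\le2$.*

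(c) *On $(0,1/2]$ the function $h=-K(\lambda)$ is convex, $h/\lambda$ increases from $1$ to $2$, and $\lambda e^{h/2}\le h$.*

(d) *$g(z)\le\frac32z^2$ for $z\ge0$.*

**Proof** Parts (a) and (b) follow from

$$uK'(u)=1+\frac{\log|1-2u|}{2u},\qquad g(z)=\sum_{j\ge1}\frac{z^{2j}}{j(2j-1)}\quad(0\le z\le1).$$

In particular, $K$ is convex on $[1/2,u_0]$ and equals $-2u$ at both ends, and $uK'(u)$ is bounded apart from a logarithmic singularity at $1/2$.

For (c), use $h=\sum_{j\ge1}(2\lambda)^j/(j(j+1))$. Comparing coefficients gives $h/\lambda\ge1+2h/3$, which is at least $e^{h/2}$ for $h\le1$.

For (d), the series gives $g(z)\le(2\log2)z^2$ on $[0,1]$. On $[1,\infty)$ the function $g$ is concave, and its tangent at $1.1$ gives $g(z)\le3.05z-1.56\le1.5z^2$. ∎

**Lemma 2.2** *Let $\omega$ be a probability measure on $(0,1]$, let $m>0$, and put $f(\theta)=\int(1-\theta s/m)^2d\omega$. Then:*

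(a) *$\mathbb E\exp(|\log f-\mathbb E\log f|/4)\le C$;*

(b) *$\mathbb E|\log f(\gamma\theta)-\log f(\theta)|\le C|\gamma-1|^{1/2}$ for $1/2\le\gamma\le2$;*

(c) *$\mathbb E|\log f(\theta)-\log(1-\theta/m)^2|\le C\Delta^{1/2}$ if $\omega$ is carried by $[1-\Delta,1]$ and $\Delta\le1/2$.*

**Proof** The function $f$ is a multiple of $|\theta-z|^2$ for some $z\in\mathbb C$, and $\mathbb E|\theta-z|^{-a}\le1/(1-a)$ for $0<a<1$. This gives (a) for $|z|\le4$. For $|z|>4$ we have $|\theta-z|/|z|\in[1/2,3/2]$.

For (b) and (c) use $|\log(A/B)|\le|A-B|^{1/2}(A^{-1/2}+B^{-1/2})$. In (b) take $A=|\gamma\theta-z|$ and $B=|\theta-z|$. In (c) take $A=m\sqrt f$ and $B=|m-\theta|$; then $|A-B|\le2\Delta$ and $A\ge|m-\theta\int s\,d\omega|$. ∎

We also use three classical facts.

- *Ville's inequality.* A non-negative supermartingale starting at $1$ ever exceeds $a$ with probability at most $1/a$.
- *Bernstein's inequality.* Suppose martingale differences $D_k$ satisfy $\mathbb E[e^{c|D_k|}\mid\text{past}]\le C$, and $Q\le\sqrt n$. Then the largest of the first $n$ partial sums exceeds $Q\sqrt n$ with probability at most $e^{-cQ^2}$.
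- *The grid bound.* By Markov's polynomial inequality, the maximum modulus of a polynomial of degree at most $n$ on an interval is at most twice its maximum modulus on $2n^2+1$ equally spaced points.

## 3 Main results

**Iterative scheme:**

1. Choose $x^0\in\mathcal H_0\setminus\Gamma$.
2. For $k\ge0$, draw $\theta_k$ uniformly from $(0,2)$, independently of the past, and compute

$$x^{k+1}=x^k+\theta_k(\mathcal Lx^k-x^k).\tag{2}$$

Let $x^*$ be the projection of $x^0$ onto $\Gamma$, and let $E_a$ be the spectral projection of $H$ for $[0,a]$. Let $L\le\|H\|$ be the largest point in the support of the spectral measure of $x^0-x^*$.

Denote by $\sigma_k$ the spectral measure of $(x^k-x^*)/\|x^0-x^*\|$ for the operator $H/L$. Then $\sigma_0$ is a probability measure on $(0,1]$, and

$$w_n:=\sigma_0([1-1/n,1])>0.$$

Put $\nu_k=s\,\sigma_k$, let $m_k$ be the mean of $\nu_k$, and let $t_k=\theta_k/m_k$. Scheme (2) becomes

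$$\sigma_{k+1}=(1-t_ks)^2\sigma_k,\qquad\nu_k=P_k^2\nu_0,\qquad P_k(s)=\prod_{i<k}(1-t_is).$$

Almost surely all $\sigma_k$ have the same null sets. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\theta_0,\dots,\theta_{k-1}$.

**Lemma 3.1** *For each $a>0$, the sequence $\sigma_k((0,a])$ is non-increasing. Moreover $|\nu_k|\le m_k|\sigma_k|\le1$.*

**Proof** The increment is $t_k\int_{(0,a]}(t_ks-2)\,d\nu_k$. It is non-positive, because $t_k\le2/m_k$ and restriction to $(0,a]$ does not increase the mean. The second claim is the Cauchy–Schwarz inequality. ∎

In the next lemma, $K(\lambda/m)$ and $K(1/m)$ are the expected logarithmic growth rates at $\lambda$ and at the top of the spectrum. The other two terms will telescope.

**Lemma 3.2** *For each $\lambda\in(0,1/2]$ there is $\alpha\in(0,3)$ with the following property. Let $\nu=y\delta_1+\nu^-$, where $y>0$ and $\nu^-$ is a finite measure on $(0,1.01\lambda]$. Let $m$ be the mean of $\nu$, and put*

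$$Z=Z(\nu)=y^{-1}\int(\lambda-u_0s)\,d\nu^-\ge0,\qquad Z'=Z\big((1-\theta s/m)^2\nu\big).$$

*Then*

$$\Phi:=(1+\alpha)K(\lambda/m)-\alpha K(1/m)+\mathbb EK(\lambda+Z')-K(\lambda+Z)\le-\lambda/200.$$

**Proof** Assume $|\nu|=1$. Put $h=-K(\lambda)\in[\lambda,1]$ and

$$\alpha=\gamma h,\qquad\gamma=\max\Big\{\frac34(1+2h),\ \frac{1.36}{\log(1/\lambda)-0.17}\Big\}\le2.6.$$

Let $u=\lambda/m$ and $v=\lambda+Z$. Direct computation gives

$$v-u_0=(m/y)(u-u_0).$$

Since $m\ge y$, the point $u$ lies between $u_0$ and $v$. Hence $S:=K(v)-K(u)\ge0$, and

$$\Phi=\mathbb EK(\lambda+Z')-S+\alpha\big(K(u)-K(1/m)\big).$$

With $t=\theta/m$ we have

$$Z'=\frac{ZB(t)}{(1-t)^2},\qquad B(t)=\int(1-ts)^2d\omega,$$

where $\omega$ is the normalization of $(\lambda-u_0s)\nu^-$. The mean of $\omega$ is at most $m$, because the weight is decreasing. If $\nu^-=0$, take $B=1$.

Let $b=2e^{h-1}\le2$. We have $K\le-h$ on $[\lambda,1]$, and $K(\lambda+z)\le\log(2z)-1$ when $\lambda+z\ge1$. Thus

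$$K(\lambda+z)\le-h+\log^+(bz)\qquad(z\ge0).\tag{3}$$

Integration over the whole line also gives

$$\mathbb E\log^+\big(A/(1-t)^2\big)\le2m\sqrt A\qquad(A\ge0).\tag{4}$$

*Case 1: $u\le u_0$.* Put $q=1-m$ and $z_0=u_0-\lambda$. Since $v\le u$, we have $Z\le z_0$ and $mZ\le\lambda q$. Lemma 2.1 gives $K(u)\le-h/m$ and $K(1/m)\ge-1+q+q^2$. Therefore

$$K(u)-K(1/m)\le1-h-(1+h)(q+q^2).\tag{5}$$

In this case $B\le1$ on $(0,2/m)$, so (3) and (4) give

$$\mathbb EK(\lambda+Z')\le-h+2\sqrt q.\tag{6}$$

For $\lambda<1/2$ we claim that also

$$\mathbb EK(\lambda+Z')\le-h+\tfrac32\lambda|K'(\lambda)|\,q.\tag{7}$$

We may assume $Z>0$. Note that $(1-ts)/(1-t)=s+(1-s)/(1-t)$. Hence, for $\zeta\ge Z$, the set $\{t\in\mathbb R:Z'>\zeta\}$ lies in $(0,2)$. Solving a quadratic inequality shows that it is an interval whose half-length $d(\zeta)$ satisfies

$$\zeta\,d(\zeta)^2=\frac{Z^2B_1^2\,\zeta}{(\zeta-ZB_2)^2}+\frac{ZB_0\,\zeta}{\zeta-ZB_2},\qquad B_i=\int s^i(1-s)^{2-i}d\omega.$$

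The right side is non-increasing in $\zeta$, and $d(Z)\le1$. So $\mathbb P(Z'>\zeta)=m\chi(\zeta)\sqrt{Z/\zeta}$ for $\zeta\ge Z$, with $\chi\le1$ non-increasing. It follows that

$$\mathbb P(Z'>\zeta)-m\chi(z_0)\min\{1,\sqrt{Z/\zeta}\}$$

is non-negative for $\zeta<z_0$ and non-positive for $\zeta>z_0$. The derivative $K'(\lambda+\zeta)$ has the opposite signs. Thus

$$\begin{aligned}\mathbb EK(\lambda+Z')+h&=\int_0^\infty K'(\lambda+\zeta)\,\mathbb P(Z'>\zeta)\,d\zeta\\&\le m\chi(z_0)\int_0^1\big[K(\lambda+Z/a^2)-K(\lambda)\big]\,da=m\chi(z_0)\,\mathbb E\,g\Big(\sqrt{\tfrac{\theta Z}{1-\theta\lambda}}\Big).\end{aligned}$$

Lemma 2.1(d) and $\mathbb E[\theta/(1-\theta\lambda)]=|K'(\lambda)|$ prove (7).

Let $r=-\log(1-2\lambda)\in(0,\infty]$. Then $h=1-r/(e^r-1)$.

If $r>2.5$, then $h>0.776$ and $1.9\le\gamma\le2.6$. By (5) and (6),

$$\Phi\le-h+\alpha(1-h)+\frac1{\alpha(1+h)}\le-0.776+0.174\gamma+\frac{0.726}\gamma\le-0.04.$$

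If $r\le2.5$, then $h\ge\frac r2(1-\frac r6)$ and $(1-\frac r6)^2\ge\frac13$ give $r\le2h+2h^2$. Hence $\frac32\lambda|K'(\lambda)|=\frac32(r-h)\le2\alpha$. We combine (5) with (7) and maximize over $q$:

$$\Phi\le-h(1-\Xi),\qquad\Xi=\gamma(1-h)\frac{5+3h}{4(1+h)}.$$

When $\gamma=\frac34(1+2h)$,

$$1-\Xi=\frac{1-8h+21h^2+18h^3}{16(1+h)}\ge\frac{5/21}{32}>\frac1{200}.$$

This covers $\lambda\le1/4$, since $\frac34(1+2\lambda)(\log(1/\lambda)-0.17)$ is decreasing and exceeds $1.36$ at $1/4$.

For $\lambda\ge1/4$, tangents at $1/3$ give

$$1-h\le0.551-1.94(\lambda-\tfrac13)\le0.61\big(0.928-3(\lambda-\tfrac13)\big)\le0.61(\log(1/\lambda)-0.17).$$

Here $h\ge0.3$. So the second value of $\gamma$ gives $\Xi\le1.36\cdot0.61\cdot1.14<0.95$. This settles Case 1.

*Case 2: $u>u_0$.* Now $v\ge u$. Put $\varphi_*=\varphi(\min\{u,1\})<0.17$. By Lemma 2.1(b),

$$Z\le v\le ue^{S+\varphi_*},\qquad K(1/m)-K(u)\ge\log(1/\lambda)-0.17.$$

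Let $\iota=1$ if $1.01u>1$, and $\iota=0$ otherwise. For $0<t<2/m$,

$$B(t)\le1+t(1.01\lambda t-2)\int s\,d\omega\le1+1.01\,\iota\,m\lambda(1-t)^2.$$

With $A=bue^{\varphi_*}$, this gives

$$\log^+(bZ')\le S+\log^+\big(A/(1-t)^2\big)+1.01\,\iota\,Am\lambda.$$

By (3) and (4),

$$\mathbb EK(\lambda+Z')-S\le-h+\lambda\sqrt b\,\Big(2\sqrt{e^{\varphi_*}/u}+1.01\,\iota\,e^{\varphi_*}\lambda\sqrt b\Big).$$

The bracket is at most $2.73$. For $\iota=0$ use $u>0.639$. For $\iota=1$ use $1/u<1.01$, $\varphi_*\le10^{-4}$ and $\lambda\sqrt b\le2^{-1/2}$.

By Lemma 2.1(c), $2.73\lambda\sqrt b\le2.35\lambda e^{h/2}\le2.35h$. Consequently $\Phi\le-h+2.35h-1.36h=-0.01h$. ∎

For the next three lemmas, fix an integer $Q$ above a sufficiently large absolute constant, and assume

$$Q^{150}\le n\le e^Q,\qquad w_n\ge e^{-Q}.\tag{8}$$

Put

$$\eta=Q^{-10},\qquad\Delta=Q^5/n,\qquad\lambda_*=\Delta^2/\eta^5=Q^{60}/n^2.$$

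Let $\tau$ be the first $k\le n$ with $|\nu_k|\le e^{-Q}$ or $m_k\le4\lambda_*$, and let $\tau=n+1$ if there is none. We aim to show that $\tau\le n$ with high probability. For $k<\tau$ we have $\int s\,d\nu_k\ge e^{-3Q}$.

Let $\ell_0\in(1/2,0.505]$ be an absolute constant, to be fixed below, and put $\ell_j=1.01^{-j}\ell_0$. Let $\ell=\ell_J$ be the first of these numbers not exceeding $\eta^3/2$. Then $J\le Q$. Put $y_k=\nu_k((1-\Delta,1])$.

A time $k$ is called *admissible* if

$$k<\tau,\qquad y_k\ge e^{-3Q^3},\qquad\nu_k((\ell,1-\Delta])\le e^{-Q^4/2}.$$

An event is called *negligible* if its probability is at most $e^{-cQ^2}$. A union of $e^{CQ}$ such events is negligible.

**Lemma 3.3** *Outside a negligible event, every $k$ with $n/2\le k<\tau$ is admissible.*

**Proof** *Step 1. Outside a negligible event,*

$$\nu_k([\ell_0,1-\Delta])\le y_k\,e^{3Q^2-c\Delta k}\qquad(k\le n).\tag{9}$$

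Take $s\in[\ell_0,1-\Delta]$ and $s'\in[1-1/n,1]$, and put $\xi=\log|1-t_ks|-\log|1-t_ks'|$. Then

$$\mathbb E_k\xi=K(s/m_k)-K(s'/m_k)\le-c(s'-s).$$

Indeed, $uK'(u)\ge c$ for $u\ge0.7$. On $[\ell_0,0.7]$ we have $K\le-1-c$, whereas $K(s'/m_k)\ge-1+\log(1-1/n)$.

Let $d$ be the distance from $\theta_k$ to $\{m_k/s,m_k/s'\}$. Then $|\xi|\le\log(s'/s)+\log(1+4(s'-s)/d)$, and integration gives $\mathbb E_k\xi^2e^{|\xi|/4}\le C(s'-s)$. Hence $\mathbb E_ke^{\beta\xi}\le e^{-c\Delta}$ for a small absolute $\beta>0$.

By Jensen's inequality, this bound survives averaging $\xi$ over $s'$ with respect to the normalized restriction $\pi$ of $\sigma_0$ to $[1-1/n,1]$. Ville's inequality gives, outside a negligible event,

$$\log|P_k(s)|\le\int\log|P_k|\,d\pi+Q^2-c\Delta k\qquad\text{for all }k.$$

Jensen's inequality also gives $y_k\ge\frac12w_n\exp(2\int\log|P_k|\,d\pi)$. The grid bound now proves (9).

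*Step 2. Outside a negligible event, $y_k\ge e^{-3Q^3}$ for all $k<\tau$.*

Put $X_k=(\nu_k((0,\ell_0])/y_k)^\beta$ with a small absolute $\beta>0$. Suppose $X_k\ne0$. Let $\omega$ be the normalized restriction of $\nu_k$ to $(0,\ell_0]$, and let $\rho$ be its mean. Then

$$b:=\mathbb E_k\int(m_k-\theta_ks)^2d\omega\le m_k^2-2m_k\rho+\tfrac43\ell_0\rho\le(m_k-\rho)^2+\tfrac49\ell_0^2.$$

If $\bar s$ is the mean of $\nu_k$ on $(1-\Delta,1]$, then $y_{k+1}\ge y_k(1-t_k\bar s)^2$. Hölder's inequality gives

$$\mathbb E_kX_{k+1}\le X_k\,(b/\bar s^2)^\beta\Big(1-\frac{2\beta}{1-\beta}\Big)^{-(1-\beta)}\le X_k(7.5\,b)^\beta,$$

because $e^2<7.5$ and $\beta$ is small.

Suppose that $k<\tau$ and (9) holds at $k$. If $y_k\le e^{-Q^3}$, then $|m_k-\rho|\le0.01$, so $7.5b<1$. Otherwise $X_k\le e^{\beta Q^3}$. In both cases $\mathbb E_kX_{k+1}\le X_k+Ce^{\beta Q^3}$. Also $X_0\le(2e^Q)^\beta$.

Stop at $\tau$ or at the first failure of (9), and apply Markov's inequality at each time. Outside a negligible event, $X_k\le e^{2\beta Q^3}$ for all $k<\tau$. Then $e^{-Q}\le|\nu_k|\le y_k(1+e^{3Q^2}+e^{2Q^3})$, which proves Step 2.

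*Step 3. Let $n_j=\lceil n/4\rceil+j\lfloor n/(5Q)\rfloor$. Outside a negligible event,*

$$\nu_k((\ell_j,1-\Delta])\le(j+1)e^{-Q^4}\qquad(0\le j\le J,\ n_j\le k<\tau).\tag{10}$$

For $j=0$ this follows from (9). To pass from $j$ to $j+1$, fix $\lambda\in[\ell_{j+1},\ell_j]$. Put $\bar\lambda=\min\{\lambda,1/2\}$, so that $\ell_j\le1.01\bar\lambda$. Take $\alpha$ from Lemma 3.2 for $\bar\lambda$, and define

$$Z_k=y_k^{-1}\int_{(0,\ell_j]}(\bar\lambda-u_0s)\,d\nu_k,$$

$$\xi_k=(1+\alpha)\log|1-t_k\lambda|-\frac\alpha2\log\frac{y_{k+1}}{y_k}+K(\bar\lambda+Z_{k+1})-K(\bar\lambda+Z_k).$$

Suppose that $k<\tau$ and (10) holds for $(j,k)$. The measure $y_k\delta_1+\nu_k|_{(0,\ell_j]}$ has mean $m_k(1+O(\Delta))$. Apply Lemma 3.2 to it with $\theta=\theta_k$. If $Z_k\ne0$, Lemma 2.2(b),(c) give $\mathbb E_k|\log(Z_{k+1}/Z')|\le C\Delta^{1/2}$. By Lemmas 2.1(a) and 2.2(c),

$$\mathbb E_k\xi_k\le-\bar\lambda/200+C(\lambda-\bar\lambda)^{1/2}+C\Delta^{1/4}\le-\lambda/400.$$

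The constants $C$ here do not depend on $\ell_0$. We fix $\ell_0$ so close to $1/2$ that the last inequality holds, using also $\Delta^{1/4}\le Q^{-36}$ and $\lambda\ge Q^{-30}/3$.

By Lemmas 2.1(a) and 2.2(a), Bernstein's inequality applies to $\xi_k-\mathbb E_k\xi_k$. Sum from $n_j$, stopping at $\tau$ or when (10) fails for $j$. By Step 2, the telescoping terms contribute at most $CQ^3$. So, outside a negligible event,

$$(1+\alpha)\sum_{i=n_j}^{k-1}\log|1-t_i\lambda|\le-cnQ^{-31}+Q\sqrt n+CQ^3\le-Q^5\qquad(n_{j+1}\le k<\tau).$$

The grid bound and $|\nu_{n_j}|\le1$ give $\nu_k([\ell_{j+1},\ell_j])\le e^{-Q^4}$. This proves (10). Since $n_J\le n/2$, the lemma follows. ∎

Let $N_k$ and $\rho_k$ be the mass and the mean of $\nu_k$ on $(0,\ell]$, with $\rho_k=0$ if $N_k=0$. Put

$$p_k=\frac{y_k}{y_k+N_k},\qquad a_k=\sqrt{p_k(1-p_k)},\qquad e_k=\sqrt\eta+\ell p_k^{-1/2}.$$

An admissible time is *regular* if $\eta\le p_k\le1-\eta$. At other admissible times $a_k\le e_k$.

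**Lemma 3.4** *Let $k$ be admissible and $F_k(z)=\mathbb P_k(m_{k+1}\le z)$.*

(a) *For $z>0$, we have $\mathbb P_k\big(y_{k+1}\le z(|\nu_{k+1}|-y_{k+1})\big)\le C\sqrt z\,(a_k+e_k)$.*

(b) *For $\eta\lambda_*\le z\le\eta^2$, we have $F_k(z)=a_k\sqrt{(z-\rho_k)_+}+O(e_k\sqrt z)$.*

(c) *For $\lambda_*\le s\le\eta^3$ and $U=s/m_{k+1}$,*

$$\mathbb E_k\min\{U,U^{1/4}\}\le C\sqrt s\,(a_k+e_k),\qquad\mathbb E_kK(U)=-a_k\sqrt s\,D(\rho_k/s)+O(e_k\sqrt s),$$

*where $D$ is a fixed function with $c\min\{r^{1/2},r^{-1/2}\}\le D(r)\le C\min\{r^{1/2},r^{-1/2}\}$.*

**Proof** We omit the index $k$. Let $\bar s$ be the mean of $\nu$ on $(1-\Delta,1]$.

(a) We have $m\le p+2\ell$. Hence the event implies

$$(m-\theta\bar s)^2\le z\Big[(p+4\ell)^2\frac{1-p}p+4e^{3Q^3-Q^4/2}\Big]\le Cz(a+e)^2,$$

and (a) follows. In particular,

$$F(z)\le C\sqrt z\,(a+e)\ \ (z\le1/4),\qquad F(z)\le C\sqrt z\,(1+e)\ \ (z>0).\tag{11}$$

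(b) If $k$ is not regular, use (11). If it is regular, then $m=p(1+O(\eta))$ and $t\le C/\eta$. Therefore

$$(1-ts)^2=1+O(\eta)\qquad(0<s\le\eta^3).\tag{12}$$

Put $v=\sqrt{p/(1-p)}\,|1-t\bar s|$. Then $y_{k+1}/N=v^2+O(\Delta^2/\eta^3)=v^2+O(\eta z)$. Since $N\ge\eta e^{-Q}/2$, we also have $\nu_{k+1}((\ell,1-\Delta])/N=O(\eta z)$. Thus

$$m_{k+1}=(1+O(\eta))\,\frac{v^2+\rho+O(\eta z)}{1+v^2}.$$

So the event $\{m_{k+1}\le z\}$ lies between the two events $\{v^2+\rho\le z(1\pm C\eta)\}$. On $(0,2\sqrt z)$ the variable $v$ has the constant density $(m/\bar s)\sqrt{(1-p)/p}=a(1+O(\eta))$. This proves (b).

(c) The first bound follows by integrating (11); the range $U\le4s$ contributes at most $4s\le4e\sqrt s$.

For the second, write $\mathbb E_kK(U)=\int_0^\infty K'(u)F(s/u)\,du$. Use (b) on $[\eta,1/\eta]$ and (11) elsewhere. The function $|K'(u)|u^{-1/2}$ is integrable, and its integral outside $[\eta,1/\eta]$ is $O(\sqrt\eta)$. We obtain the claimed formula with

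$$D(r)=-\int_0^\infty K\Big(\frac1{v^2+r}\Big)dv=\pi\,\mathbb E\big[\sqrt r-\sqrt{(r-\theta)_+}\big].$$

The last equality uses $\int_0^\infty\log|1+z/v^2|\,dv=\pi\sqrt{z_+}$ for real $z$. The bounds on $D$ follow at once. ∎

Up to the error term, the drift in (c) is never positive. This limits how long any band of the lower spectrum can carry appreciable mass.

**Lemma 3.5** *Let $M=\lfloor n/(4Q)\rfloor$. For every $k_0$, the $\mathbb P_{k_0}$-probability that all times $k_0\le k<k_0+Q^4+M$ are admissible is at most $1/2$.*

**Proof** Put $k_1=k_0+Q^4$. Let $T$ be the first non-admissible time from $k_0$ on, capped at $k_1+M$. In this proof $\mathbb E$ means $\mathbb E_{k_0}$, and unmarked sums run over $k_1\le k<T$. It suffices to show that $\mathbb E(T-k_1)_+\le M/2$.

*Step 1. The error terms.* Let $W_k=p_k^{-1/2}\mathbf 1_{k<T}\le e^{2Q^3}$. Integrating the tail bound in Lemma 3.4(a) up to $e^{2Q^3}$ gives

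$$\mathbb E_kW_{k+1}\le CQ^3(1+\ell W_k)\le CQ^3+W_k/2.$$

So $\mathbb EW_k\le CQ^3$ for $k\ge k_1$. Hence $\mathcal E:=M\sqrt\eta+\sum e_k$ satisfies

$$\mathbb E\,\mathcal E\le CM\sqrt\eta.\tag{13}$$

We will also use $\sqrt{\lambda_*}\,M\sqrt\eta\ge Q^{23}$.

Cover $[\lambda_*,\ell]$ by the bands $[\lambda,2\lambda)$ with $\lambda=2^i\lambda_*\le\ell$, $i\ge0$. There are at most $3Q$ of them. In Steps 2 and 3 fix a band of positive $\sigma_0$-measure, and put

$$Y_k=\log\nu_k([\lambda,2\lambda))\le0,\qquad d_k=a_k\min\{\sqrt{\rho_k/\lambda},\sqrt{\lambda/\rho_k}\}\le1.$$

*Step 2. The total downward drift is small while the band has appreciable mass.* For $s\in[\lambda,2\lambda]$, let $\xi_k=\log|1-t_{k+1}s|$ and $U=s/m_{k+1}$. We have $\mathbb E_{k+1}\xi_k=K(U)$ and $\mathbb E_{k+1}\xi_k^2e^{|\xi_k|/8}\le C\min\{U,U^{1/4}\}$. With $\beta=\sqrt\eta$, Lemma 3.4(c) gives, for $k<T$,

$$\log\mathbb E_ke^{\beta\xi_k}\le\beta\sqrt\lambda\,(-cd_k+Ce_k).$$

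Apply Ville's inequality separately to even and odd $k$, with deviation $Q^2/\beta$, and then the grid bound. Outside a negligible event,

$$Y_{l+1}\le\sqrt\lambda\Big(-c\sum_{k_1\le k<l}d_k+C\mathcal E\Big)\qquad(k_1\le l\le T).$$

Take for $l+1$ the last time in $(k_1,T)$ at which $Y>-Q^2$, if there is one. Then $\sum_{k_1\le k<l}d_k\le C\mathcal E$. At most two further times have $Y_k>-Q^2$. By (13),

$$\mathbb E\sum d_k\mathbf 1_{Y_k>-Q^2}\le CM\sqrt\eta.\tag{14}$$

*Step 3. The occupation time of the band.* We use a convex test function, as in Tanaka's formula. Let $\psi(Y)=(Y+Q^2)_+^2$, and let $\omega_k$ be the normalized restriction of $\nu_k$ to the band. Then

$$\psi(Y')-\psi(Y)\ge\psi'(Y)(Y'-Y)+\mathbf 1_{Y\ge-Q^2,\ Y'-Y\ge1},$$

and Jensen's inequality gives

$$\mathbb E_{k+1}(Y_{k+2}-Y_{k+1})\ge2\int K(s/m_{k+1})\,d\omega_{k+1}.$$

At regular times, (12) shows that $\psi'(Y_{k+1})\,\omega_{k+1}$ has density $\psi'(Y_k)+O(Q^2\eta)$ with respect to $\omega_k$. At other admissible times we use $0\le\psi'\le2Q^2$ and $a_k\le e_k$. In both cases Lemma 3.4(c) yields

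$$\mathbb E_k\big[\psi'(Y_{k+1})(Y_{k+2}-Y_{k+1})\big]\ge-CQ^2\sqrt\lambda\,\big(d_k\mathbf 1_{Y_k>-Q^2}+e_k\big).$$

Let $\Omega_k(\lambda)$ be the event that $k$ is regular, $Y_k\ge-Q^2/2$ and $\rho_k\le4\lambda$. On this event $Y_{k+1}\ge-Q^2$. Moreover $Y_{k+2}-Y_{k+1}\ge1$ whenever $m_{k+1}\le\lambda/4$ and $\theta_{k+1}\ge1$. Considering $\rho_k\le\lambda/8$ and $\rho_k>\lambda/8$ separately, Lemma 3.4(b) gives on $\Omega_k(\lambda)$

$$F_k(\lambda/4)\ge\sqrt\lambda\,(a_k/3-d_k-Ce_k).$$

Consequently

$$\mathbb E_k[\psi(Y_{k+2})-\psi(Y_{k+1})]\ge\sqrt\lambda\Big(\tfrac16a_k\mathbf 1_{\Omega_k(\lambda)}-CQ^2\big(d_k\mathbf 1_{Y_k>-Q^2}+e_k\big)\Big).$$

Sum this inequality and use $0\le\psi(Y_k)\le Q^4$, (13) and (14):

$$\mathbb E\sum a_k\mathbf 1_{\Omega_k(\lambda)}\le CQ^2M\sqrt\eta.\tag{15}$$

*Step 4. Summation over the bands.* Suppose that $k$ is regular and $\rho_k>2\lambda_*$. Since $N_k\ge\eta e^{-Q}/2$, the bands of mass below $e^{-Q^2/2}$ contribute at most $\lambda_*$ to $\rho_k$. So some band has mass at least $e^{-Q^2/2}$, and $\Omega_k(\lambda)$ holds for the highest such band.

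If $\rho_k\le2\lambda_*$, then $F_k(4\lambda_*)\ge\sqrt{\lambda_*}(a_k-Ce_k)$. Also $\mathbb E\sum F_k(4\lambda_*)\le1$, because $m_{k+1}\le4\lambda_*$ makes $k+1$ non-admissible.

At non-regular times $a_k\le e_k$. These three observations, with (13) and (15), give

$$\mathbb E\sum(a_k+e_k)\le CQ^3M\sqrt\eta.\tag{16}$$

*Step 5. Counting the times.* Call $k$ *high* if $y_k\ge0.9|\nu_k|$, and *low* otherwise. By Lemma 3.4(a) with $z=9$ and (16), the expected number of low times in $[k_1,T)$ is at most $CQ^3M\sqrt\eta$.

Let $\zeta_k=\max\{\log(y_{k+1}/y_k),-20\}$. Admissibility gives $\sum\zeta_k\ge-3Q^3-20$ and $\zeta_k\le CQ$. At a high time $m_k\ge0.89$, so $2K(1/m_k)\le-1.7$. Truncation at $-20$ adds less than $0.01$ to the mean of $\log(1-t_k)^2$. Hence $\mathbb E_k\zeta_k\le-1$ at high times, by Lemma 2.2(c). It follows that

$$\mathbb E(T-k_1)_+\le CQ^3+CQ^4M\sqrt\eta=CQ^3+CM/Q\le M/2.\qquad∎$$

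**Theorem 3.1** *There is an absolute constant $Q_0$ with the following property. Let $\{x^k\}$ be generated by (2) for the affine problem (1). Let $n\ge1$ and $\delta,\varepsilon\in(0,1]$. Take an integer*

$$Q\ge\max\Big\{Q_0,\ 4\log\frac{2n}{\delta\varepsilon w_n}\Big\}\qquad\text{and put}\qquad\mu=\frac{Q^{300}}{n^2}.$$

*Then, with probability at least $1-\delta$,*

$$\|x^n-x^*\|\le\max\big\{\sqrt2\,\|E_{\mu L}(x^0-x^*)\|,\ \varepsilon\|x^0-x^*\|\big\}\tag{17}$$

*and*

$$\min_{k\le n}R(x^k)\le\mu L\|x^0-x^*\|^2.\tag{18}$$

**Proof** If $\mu\ge1$, both claims follow from Lemma 3.1. Otherwise (8) holds.

The interval $[n/2,n]$ contains $Q$ disjoint blocks of $Q^4+M$ consecutive times. If $\tau>n$, then by Lemma 3.3 all these times are admissible, outside a negligible event. Lemma 3.5 gives

$$\mathbb P(\tau>n)\le2^{-Q}+e^{-cQ^2}\le\delta.$$

Suppose $k=\tau\le n$. Then either $|\nu_k|\le e^{-Q}\le\varepsilon^2\mu/2$, or $m_k\le4\lambda_*\le\mu/2$. By Lemma 3.1, in both cases

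$$|\nu_k|\le\tfrac\mu2\max\{|\sigma_k|,\varepsilon^2\}.$$

Since $R(x^k)=L|\nu_k|\,\|x^0-x^*\|^2$, this proves (18). Moreover

$$|\sigma_k|\le\sigma_k((0,\mu])+|\nu_k|/\mu\le\sigma_0((0,\mu])+\tfrac12\max\{|\sigma_k|,\varepsilon^2\}.$$

Hence $|\sigma_n|\le|\sigma_k|\le\max\{2\sigma_0((0,\mu]),\varepsilon^2\}$, which is (17). ∎

**Remarks**

1. If $H$ is compact, in particular in finite dimension, then $\sigma_0$ has an atom at $1$. Thus $\inf_nw_n>0$ for every $x^0\notin\Gamma$. More generally, a bound $w_n\ge n^{-a}$ adds only $O(\log n)$ to $Q$.

2. No constant relaxation $\theta_k\equiv\bar\theta\in(0,2)$ satisfies the theorem. Take $H=\mathrm{diag}(1/n,1)$ with $n$ large, and choose $x^0$ with $m_0=\bar\theta(1+1/n)/2$. Each step multiplies the two components of the error by $\pm(n-1)/(n+1)$. The relative error after $n$ steps therefore tends to $e^{-2}$. Yet $w_n$ is of order $1/n$, and $E_a=0$ for $a<1/n$.

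3. The order $n^{-2}$ is optimal for Krylov methods, even if $w_n\ge1/2$; compare [10]. For $n\ge2$, Chebyshev's extremal property and the minimax theorem give a probability measure $\sigma$ on $[n^{-2},1]$ such that $\int P^2d\sigma\ge1/81$ whenever $\deg P\le n$ and $P(0)=1$. For $\sigma_0=(\sigma+\delta_1)/2$, every such method has relative error at least $1/13$ after $n$ steps.

## 4 Applications to source conditions and steepest descent

The first application needs no closed range.

**Corollary 4.1** *Suppose that $w_n\ge n^{-a}$ for some $a>0$ and all large $n$, as happens when $H$ is compact. Then almost surely $x^n\to x^*$ strongly, and*

$$\min_{k\le n}R(x^k)=O(n^{-2}\log^{300}n).$$

*If in addition $x^0-x^*=H^rv$ for some $r>0$ and $v\in\mathcal H_0$, then almost surely*

$$\|x^n-x^*\|=O(n^{-2r}\log^{300r}n).$$

**Proof** Apply Theorem 3.1 with $\delta=n^{-2}$ and $\varepsilon=n^{-2r}$, taking $r=1$ for the first part. We can choose $Q=O(\log n)$. Conclude by the Borel–Cantelli lemma, using $E_{\mu L}(x^0-x^*)\to0$ as $\mu\to0$ and $\|E_{\mu L}H^rv\|\le(\mu L)^r\|v\|$. ∎

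The corresponding worst-case orders for the Landweber iteration are $n^{-1}$ and $n^{-r}$.

**Corollary 4.2** *Suppose that the non-zero spectrum of $H$ lies in $[\|H\|/\kappa,\|H\|]$. If $Q$ is as in Theorem 3.1 and $n>\sqrt\kappa\,Q^{150}$, then $\|x^n-x^*\|\le\varepsilon\|x^0-x^*\|$ with probability at least $1-\delta$.*

**Proof** Here $\mu L<\|H\|/\kappa$, so $E_{\mu L}(x^0-x^*)=0$. ∎

Finally, let $f(x)=\frac12\langle Hx,x\rangle-\langle b,x\rangle$ have a minimizer, where $H\ge0$ is bounded and self-adjoint. Let $x^0$ not be a minimizer, let $x^*$ be the minimizer nearest to it, and define $L$ and $w_n$ as in Section 3. The randomly relaxed steepest descent method [13] is

$$x^{k+1}=x^k-\theta_k\frac{\|\nabla f(x^k)\|^2}{\langle H\nabla f(x^k),\nabla f(x^k)\rangle}\nabla f(x^k),$$

with $\theta_k$ as in (2).

**Corollary 4.3** *Let $n\ge2$, $\delta\in(0,1]$, and let $Q\ge\max\{Q_0,4\log(4n^2/(\delta w_n))\}$ be an integer. With probability at least $1-\delta$,*

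$$f(x^n)-\min f\le\frac{Q^{300}}{n^2}\,\|H\|\,\|x^0-x^*\|^2.$$

**Proof** The vectors $z^k=H^{1/2}(x^k-x^*)$ follow scheme (2) for the problem $H^{1/2}z=0$. The number $L$ is unchanged, and the top weight of $z^0$ is at least $(1-1/n)w_n\ge w_n/2$. Theorem 3.1 with $\varepsilon=1/n$ gives

$$f(x^n)-\min f=\tfrac12\|z^n\|^2\le\max\Big\{\|E_{\mu L}z^0\|^2,\frac{\|z^0\|^2}{2n^2}\Big\}\le\mu L\|x^0-x^*\|^2.\qquad∎$$

## 5 Conclusion

For affine split feasibility problems with multiple output sets, uniform random relaxation raises the extrapolated Landweber scheme from the Landweber order to the optimal Krylov order. The loss is a power of $\log(2n/(\delta\varepsilon w_n))$. The scheme needs no operator norm, and the proof needs no closed range.

We have not optimized the exponent $300$, so the theorem identifies the order of convergence and is not a practical iteration count. We have not proved that the dependence on $w_n$ can be removed. The argument does not cover non-affine sets or schemes with several blocks.
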